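# Cancellation Auctions for Re-allocating Reserved Resources in Dominant Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

A reservation that is cancelled early can go to someone else, while one that ends in a no-show is wasted. Ma, Meir, Parkes and Wu-Yan gave a dominant-strategy mechanism that assigns reservations once to present-biased agents. They left open the setting with asynchronous arrivals, unfolding uncertainty and re-allocation. We study this setting with identical resources and independent, risk-neutral agents. All agents report at the start, each needs a reservation from her arrival onward, and payments are settled on the date of use.

We introduce the *cancellation auction*, a randomized mechanism that uses no prior and makes truthful reporting a dominant strategy. With rational agents it obtains a $1/4-\varepsilon$ fraction of the optimal adaptive welfare ($1/6-\varepsilon$ for a single resource). With sophisticated agents who undervalue use by at most $B$, the same holds after subtracting $B/e$ per resource from the optimum. The constant $1/e$ is best possible under voluntary participation and no deficit. Naive agents are covered with a larger additive term. We also prove that dominant strategies force a constant-factor loss. Finally, for rational agents with private holding costs, the auction is generically within the same constant factor of every voluntary dominant-strategy mechanism, including those that overbook.

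## 1 Introduction

Consider the last bike in a Friday cycling class. One member needs to know on Monday whether she can have it, although she will not see her work schedule until Wednesday. A second member can wait until Thursday for an answer. If the first cancels on Wednesday, the second can ride. If she keeps the booking and stays home on Friday, nobody does. The studio must decide who gets the bike on Monday, what a cancellation should cost, and what a no-show should cost. Good answers depend on forecasts that only the members have.

Ma, Meir, Parkes and Zou [15] showed how to assign such resources in dominant strategies through bids on no-show penalties. Ma, Meir, Parkes and Wu-Yan [14] extended this approach to agents with *present bias* [13, 16], by allowing a winner to raise her own penalty. Both mechanisms assign each resource once, which with $n$ agents can forgo all but an $O(1/n)$ fraction of the welfare (Example 2). The conclusion of [14] proposes a model with more periods, in which agents arrive at different times, learn gradually, and can have resources re-allocated among them.

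Re-allocation puts dominant strategies at risk. The worth of a place in line depends on whether those ahead will cancel, and a dominant strategy must remain optimal even if they do not behave as they forecast. Dynamic versions of the VCG mechanism avoid this difficulty by using weaker equilibrium concepts. We ask how much of the gain from re-allocation can be had without doing so.

### 1.1 Our results

There are $m$ identical resources, all used on one date. Each agent has a private arrival period, from which she must hold a reservation if she is to use a resource. She then receives private news about her value and may bear costs of keeping the date free. News is independent across agents and otherwise follows an arbitrary finite process. As in [14], everyone takes part in an initial round of reports, and money changes hands on the date of use. Agents see only their own news and their own exchanges with the mechanism.

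Let $\mathrm{OPT}$ be the welfare of a planner who knows all types, sees all news as it arrives, and keeps at most $m$ reservations outstanding. Let $B$ bound the amount by which present bias makes an agent undervalue use.

The *cancellation auction* sets a declining schedule of cancellation credits from the reports of a random sample of agents. An agent's bid is her value for a reservation that carries these credits. A free resource goes to an arriving agent if she outbids her competitors still to come. Whoever keeps a reservation to the end names her own no-show penalty.

The auction has a dominant strategy equilibrium and satisfies voluntary participation and no deficit, in expectation, at every level of bias and naivete. If agents are rational or sophisticated, its welfare is at least

$$\alpha\,(\mathrm{OPT}-mB/e),$$

where $\alpha$ can be taken arbitrarily close to $1/4$ for $m\ge2$ and to $1/6$ for $m=1$ (Theorem 1). The factor does not depend on the number of agents or periods, and the mechanism need not know $B$. For arbitrary naivete, a reserve price of $B$ gives $\alpha(\mathrm{OPT}-(1+1/e)mB)$.

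Three further results limit what other dominant-strategy mechanisms can do in this model.

- **The bias term is exact for sophisticated agents.** Under voluntary participation and no deficit, no guarantee $\alpha'(\mathrm{OPT}-\gamma mB)$ holds with $\gamma<1/e$, however small $\alpha'>0$ is (Theorem 2).
- **A constant factor must be lost.** Without overbooking, no mechanism guarantees more than $9/10$ of $\mathrm{OPT}$, even with three rational agents and one resource (Theorem 3).
- **Overbooking gains at most a constant factor.** Take any measurable mechanism with voluntary participation that may issue more than $m$ reservations. For rational agents with finitely many outcomes, and almost every choice of their values, the cancellation auction obtains an $\alpha$ fraction of its welfare (Theorem 4).

### 1.2 Related Work

The closest work is [14], from which we take the model of present bias, the design requirements and the self-chosen penalty. That paper proves incentive properties and evaluates welfare by simulation. Galperti [7] studies the screening of time inconsistency by a provider who has a prior.

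Efficient dynamic mechanisms for rational agents exist in periodic ex post or Bayesian equilibrium [1, 4]. Ieong, So and Sundararajan [10] give such mechanisms for agents who first report distributions, together with evidence that exact efficiency cannot be had under stronger concepts. Thompson and Leyton-Brown [18] show that dominant strategies lead to sequential posted prices when bidders pay to learn their values. Theorems 3 and 4 are in the spirit of these two papers.

Dominant-strategy online mechanisms are known for agents who know their values on arrival, with reusable goods [9] and with overbooking [5]. In the buyback problem [2] it is the seller who cancels. For reusable resources with known distributions and no incentive constraints on forecasts, backward recursions give half of a linear programming bound [17]. The duality step in our proof is of this kind.

We also use random sampling [8], the deferred revelation of sampling coins familiar from secretary problems [12], and the idea of Babaioff, Kleinberg and Slivkins [3] that a random rebate can replace a payment that cannot be computed. The new ingredient is the allocation rule. It is monotone in each bid whatever the other agents do, and every agent who blocks others creates enough expected value to cover their increments to the highest bid.

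## 2 Preliminaries

There are $n$ risk-neutral agents, $m$ identical resources, and periods $0,1,\dots,T+2$. Resources are used in period $T+1$. Agent $i$ has an *arrival period* $a_i\in\{1,\dots,T\}$. She can use a resource only if she holds a reservation in every period from $a_i$ through $T+1$.

In each period $t=a_i,\dots,T$ she privately observes *news*, which takes finitely many values. If she holds a reservation in that period, she bears a *holding cost* $c_i^t\ge0$ that depends on her news so far. Her news through period $T$ determines a *future value* $w_i\ge0$ and the distribution of an *immediate value*, which she learns in period $T+1$. Using a resource gives her the immediate value at once and $w_i$ in period $T+2$. Write $V_i$ for their sum, and assume $\mathbb E[V_i^+]<\infty$. News and values are independent across agents and are not affected by the mechanism.

Agent $i$ discounts all later periods by $\beta_i\in[0,1]$, and believes that in the future she will discount by $\tilde\beta_i\in[\beta_i,1]$. She is *sophisticated* if $\tilde\beta_i=\beta_i$. This includes *rational* agents, for whom both equal $1$. Her *bias* and *perceived bias* are

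$$b_i=(1-\beta_i)w_i,\qquad \tilde b_i=(1-\tilde\beta_i)w_i .$$

Her *type* consists of $a_i$, the joint law of her news, costs and values, and $(\beta_i,\tilde\beta_i)$. In period 0 she privately knows all of this except $\beta_i$, and she receives no news before period $a_i$. For a given type profile, $B$ is an upper bound on every $b_i$. Similarly, $B'$ is an upper bound on $b_i$ over the agents who are not sophisticated, with $B'=0$ if there are none.

Facing a no-show penalty $z$, the agent uses the resource if and only if $V_i\ge b_i-z$. She predicts the threshold $\tilde b_i-z$. At the end of period $T$, she therefore values a reservation with a penalty of her own choosing at

$$H_i=\max_{z\ge0}\ \mathbb E\big[V_i\mathbf 1\{V_i\ge\tilde b_i-z\}-z\mathbf 1\{V_i<\tilde b_i-z\}\ \big|\ \text{news through }T\big].$$

We assume that the maximum is attained. This is so if $\tilde b_i=0$, if $V_i$ takes finitely many values, or if its conditional mean is negative as in [14].

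**Example 1** (One assignment). With $T=1$, no news and no holding costs, we recover the setting of [14].

**Example 2** (Early cancellations). Let $m=1$ and $T=n$. Agent $i$ is rational, arrives in period $i$, and learns in that period whether her value is $1$ or $0$. It is $1$ with probability $1/n$. Any single assignment yields welfare $1/n$. Passing the reservation on after each disappointment yields at least $1-1/e$.

### 2.1 Multi-Period Mechanisms

A mechanism may randomize, and it exchanges private messages with each agent. Agents do not otherwise communicate. The timeline is as follows.

- *Period 0.* All agents send initial messages.
- *Periods $1,\dots,T$.* Based on messages from earlier periods, the mechanism decides which agents, at most $m$, hold reservations. Each agent is told whether she holds one. Costs are then borne, news arrives, and messages are exchanged.
- *Period $T+1$.* Agents learn their immediate values, use is determined and observed, and all payments are made.

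In period $T+1$, agent $i$ maximizes the expectation of $(V_i-b_i)\mathbf 1\{\text{use}\}$ minus her payment. She predicts that she will do so with $\tilde b_i$ in place of $b_i$. Every earlier decision affects only later periods, which she discounts equally. Before period $T+1$ she therefore maximizes her *subjective utility*: expected value from use, less costs and payments, under her prediction. Expected payments are assumed finite.

**Definition 1.** A mechanism has a *dominant strategy equilibrium* (DSE) if every type has a strategy that is optimal in the above sense against all strategies of the other agents. It satisfies *voluntary participation* (VP) if this strategy has nonnegative subjective utility against all strategies of the others. It satisfies *no deficit* (ND) if expected revenue in the DSE is nonnegative at every type profile.

The *social welfare* $sw$ is the expected total value from use, less holding costs, under actual behavior in the DSE. The benchmark $\mathrm{OPT}$ is the highest welfare of a planner who knows the types, observes news and values as they arrive, and controls reservations and use.

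We will compete with a larger benchmark. A *plan* for agent $i$ is a stopping time $\tau\in\{a_i,\dots,T+1\}$ of her news, the last period in which she holds a reservation. Its cost is $C_i(\tau)=\sum_{t=a_i}^{\min\{\tau,T\}}c_i^t$ and its value is $\mathbb E[V_i^+\mathbf 1\{\tau=T+1\}-C_i(\tau)]$. A *randomized plan* is a lottery over plans and the option of no reservation.

**Definition 2.** $\mathrm{LP}$ is the largest total value of randomized plans, one for each agent, under which the *expected* number of holders is at most $m$ in each period $1,\dots,T+1$.

By independence, the planner's treatment of an agent is a randomized plan, with the other agents' news serving as the randomization. Hence $\mathrm{OPT}\le\mathrm{LP}$.

## 3 The Cancellation Auction

A *credit schedule* is a nonnegative, nonincreasing function $R$, where $R(t)$ is paid to an agent who cancels at the end of period $t$. We set $R(T+1)=0$. Agent $i$'s *bid* under $R$ is her subjective value for a reservation that carries these credits:

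$$y_i=\max_{\tau}\ \mathbb E\big[H_i\mathbf 1\{\tau=T+1\}+R(\tau)-C_i(\tau)\big].\tag{1}$$

It depends on $R(t)$ only for $t\ge a_i$.

**Definition 3** (Cancellation auction). The parameters are $\delta\in(0,1)$ and a reserve price $\phi\ge0$. Let $g=\max\{m,2\}$.

In period 0, agents report their private information. They are ordered by reported arrival, with ties broken by index. Independently, each agent is put in one of $g$ groups uniformly at random. Independently again, each is declared *idle* with probability $\delta$ and *active* otherwise.

Each resource $\ell\in\{1,\dots,m\}$ is then run separately. Its *bidders* $A$ are the active members of group $\ell$. Its *sample* $S$ is all of group $\ell+1$ (modulo $g$).

- *Credits.* For $t=T,T-1,\dots,1$, set
$$R(t)=\max\big(\{\phi\}\cup\{y_j: j\in S,\ a_j>t\}\big),$$
computing bids from the reports by (1).
- *Leaders.* Let $Q_i$ be the maximum of $\phi$ and the bids of the agents in $A\cup S$ who come after $i$. A bidder is a *leader* if $y_i>Q_i$.
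- *Allocation rule.* Agents take their turns in order, at the start of their reported arrival periods. A leader receives the resource if it is free at her turn. She may cancel at the end of any period up to $T$, which frees the resource. If she keeps it, she names a no-show penalty $z\ge0$ at the end of period $T$, and decides on use in period $T+1$.
- *Payment rule.* An agent who receives the resource pays her bid. She is paid $R(t)$ if she cancels in period $t$, and pays $z$ if she keeps the reservation and does not show up. An idle member $i$ of group $\ell$ is paid $\frac{1-\delta}{\delta}(y_i-\kappa_i)^+$. Here the *standing price* $\kappa_i$ is the bid of the agent who holds the resource at $i$'s turn, or $Q_i$ if it is free.

Until payments are made, an agent is told only whether she holds a reservation and, if so, its credit schedule.

**Example 3.** Let $T=3$ and $\phi=0$, with rational agents. The sample is one agent who arrives in period 3 with sure value $2$, so $R(1)=R(2)=2$. Bidder 1 arrives in period 1 and then learns whether her value is $8$ or $0$, with equal probability. Her bid is $(8+2)/2=5$. Bidder 2 arrives in period 2 with sure value $3$.

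Both are leaders, and bidder 2 is served if bidder 1 cancels. By bidding $6$, bidder 2 could displace bidder 1 and be served for sure. Her critical bid is thus $2$ when bidder 1 would cancel, and $5$ otherwise. Once bidder 1 is displaced, the mechanism cannot see which case holds. It can see this when bidder 2 is idle, which is the reason for the payment to idle agents. ∎

We first bound what present bias costs an agent who keeps her reservation. The random threshold in the proof is similar to the one used for ski rental [11].

**Lemma 1.** *Conditional on any news through period $T$:*

*(i) $H_i\ge\mathbb E[V_i^+]-\tilde b_i/e$.*

*(ii) Under her chosen penalty, the agent's actual expected value from use is at least $H_i$ if she is sophisticated, and at least $H_i-b_i$ in general.*

*Proof.* For (i), write $b=\tilde b_i$. If $b=0$, take $z=0$. Otherwise let $s$ be the minimum of $b$ and an exponential variable with mean $b$, and take $z=b-s$. The agent then predicts use if and only if $V_i\ge s$.

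Fix $V_i=v$ and compare her predicted payoff with $v^+$. For $v\ge b$ there is no shortfall. For $0\le v<b$ the expected shortfall is

$$\mathbb E[(v+b-s)\mathbf 1\{s>v\}]=be^{-v/b}-\int_v^b e^{-x/b}\,dx=b/e .$$

For $v<0$ it is $\mathbb E[b-s]=b/e$. The best penalty does at least as well as this random one.

For (ii), penalties are nonnegative, so her predicted value from use is at least $H_i$. Prediction and behavior differ only when $\tilde b_i-z\le V_i<b_i-z$. This event is empty for a sophisticated agent, and on it $V_i<b_i$. ∎

The next lemma shows that the standing price is a critical bid, however the other agents behave.

**Lemma 2.** *Fix the groups, with agent $i$ in group $\ell\le m$. Fix the other agents' strategies, news, randomization and idleness. Let $\kappa(a)$ be the standing price of $i$ when she is idle and reports arrival $a$.*

*(i) $\kappa(a)$ does not depend on the rest of her report, is nonincreasing in $a$, and is at least $R(a)$.*

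*(ii) If she is active with reported arrival $a$ and bid $y$, she receives the resource when $y>\kappa(a)$ and does not when $y<\kappa(a)$.*

*Proof.* Since $i\notin S$, the schedule $R$ does not depend on her report. An agent who receives the resource sees nothing else that depends on $i$. So the period in which any other bidder would cancel, if served, is fixed. When $i$ is idle she has no effect on this resource. Call the resulting run the *reference run*, and write $Q(a)$ for $Q_i$ when she reports arrival $a$.

For (i), a holder at $i$'s turn is a leader ahead of her, and so has a bid above $Q(a)$. Hence $\kappa(a)\ge Q(a)\ge R(a)$. Now move her turn to $a'>a$. If the resource is then free, $\kappa(a')=Q(a')\le Q(a)$. If it is held by an agent who came after her old turn, that agent's bid is at most $Q(a)$. Otherwise it has the same holder at both turns. In each case $\kappa(a')\le\kappa(a)$.

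For (ii), if $y\le Q(a)$ then she is not a leader, and also $y\le\kappa(a)$. Suppose $y>Q(a)$, so that she is a leader. The leaders ahead of her are exactly those reference leaders ahead of her whose bids exceed $y$. Leaders' bids strictly decrease along the order, so these form an initial segment of the reference leaders. Each agent in this segment is treated as in the reference run, and nobody else ahead of $i$ is served. Thus $i$ is blocked if and only if the reference run has a holder at her turn whose bid exceeds $y$. ∎

We can now prove the main result.

**Theorem 1.** *In the cancellation auction it is a dominant strategy to report truthfully, follow a plan attaining (1), and choose a penalty attaining $H_i$. The mechanism satisfies VP and ND. At every type profile,*

$$sw\ \ge\ \alpha\Big(\mathrm{LP}-\frac{mB}{e}-m\phi\Big)-m(B'-\phi)^+,\qquad \alpha=\frac{1-\delta}{2-\delta}\cdot\frac{m}{m+g}.$$

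*In particular, $\phi=0$ gives $sw\ge\alpha(\mathrm{OPT}-mB/e)$ when all agents are sophisticated, and $\phi=B$ gives $sw\ge\alpha(\mathrm{OPT}-(1+1/e)mB)$ for all agents.*

*Proof.* **Incentives.** An agent whose group has no resource receives and pays nothing. For any other agent $i$, fix everything as in Lemma 2, and let $y_i$ be her true bid. Consider any strategy, with reported arrival $a$ and resulting bid $y$.

Let $I\in\{0,1\}$ indicate that she is served when active. Let $\pi$ be her subjective utility when served, before paying $y$. Lemma 2(ii) gives $(y-\kappa(a))^+=I\,(y-\kappa(a))$. Averaging over her idleness, her subjective utility is

$$(1-\delta)I(\pi-y)+(1-\delta)(y-\kappa(a))^+=(1-\delta)\,I\,(\pi-\kappa(a)).\tag{2}$$

There are three cases.

- If $a=a_i$, then $\pi\le y_i$ by (1).
- If $a<a_i$, she can also cancel before any news arrives, so $\pi\le\max\{y_i,R(a)\}$.
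- If $a>a_i$, she cannot use the resource, so $\pi\le R(a)$.

By Lemma 2(i), in each case (2) is at most $(1-\delta)(y_i-\kappa(a_i))^+$. The stated strategy attains this amount, which proves DSE and VP. By the same calculation, her expected net payment is at least $(1-\delta)I(\kappa(a)-R(a))\ge0$, which proves ND.

**Welfare.** Relabel the agents so that their order is $1,\dots,n$, and fix one resource. Define $y_k$ by (1) under this resource's schedule for *every* agent $k$, whatever her group. For $k=0,\dots,n$, let

$$R_k=\max\big(\{\phi\}\cup\{y_j:j>k,\ j\in S\}\big),\qquad Q_k=\max\big(\{\phi\}\cup\{y_j:j>k,\ j\in A\cup S\}\big).$$

Then $Q_k\ge R_k$ and $Q_n=R_n=\phi$. If $k(t)$ is the number of agents who arrive by period $t$, then $R(t)=R_{k(t)}$ for $t\le T$. We call the draws of groups and idleness the *coins*. The quantities $y_k$, $R_k$ and $Q_k$ depend only on the coins of agents $j>k$.

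*Step 1: the credits bound the benchmark.* Fix the coins and a plan $\tau$ for agent $i$. By Lemma 1(i) and (1), its value is at most

$$(y_i-R_i)^++\mathbb E[R_i-R(\tau)]+\frac Be\,\mathbb P[\tau=T+1].$$

Every $k$ with $i<k\le k(\tau)$ has $a_i\le a_k\le\tau$. Therefore

$$R_i-R(\tau)\le\sum_{k=1}^n(R_{k-1}-R_k)\mathbf 1\{i\text{ holds in period }a_k\}+\phi\,\mathbf 1\{\tau=T+1\}.$$

Average over feasible randomized plans and sum over agents. Each period has at most $m$ holders in expectation, so

$$\mathrm{LP}\le\sum_k(y_k-R_k)^++mR_0+mB/e .$$

Now $R_{k-1}-R_k=(y_k-R_k)^+\mathbf 1\{k\in S\}$. The two factors are independent, and $\mathbb P[k\in S]=1/g$. Hence $\mathbb E\sum_k(y_k-R_k)^+=g\,\mathbb E[R_0-\phi]$, and

$$\mathrm{LP}-mB/e-m\phi\le(m+g)\,\mathbb E[R_0-\phi].\tag{3}$$

*Step 2: bidders account for a fixed share of the increments.* Let

$$d_k=Q_{k-1}-Q_k=(y_k-Q_k)^+\mathbf 1\{k\in A\cup S\}.$$

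The events $k\in A$ and $k\in S$ are disjoint, have probabilities $(1-\delta)/g$ and $1/g$, and are independent of $(y_k-Q_k)^+$. So

$$\mathbb E\sum_{k\in A}d_k=\frac{1-\delta}{2-\delta}\,\mathbb E[Q_0-\phi]\ \ge\ \frac{1-\delta}{2-\delta}\,\mathbb E[R_0-\phi].\tag{4}$$

*Step 3: welfare covers the bidders' increments.* Fix the coins, and let $\tau_i$ be agent $i$'s chosen plan. Whether $i$ is served depends only on the news of agents ahead of her, which is independent of her own. By Lemma 1(ii) and (1), the expected welfare from this resource is at least

$$\mathbb E\sum_{i\text{ served}}\big(y_i-R(\tau_i)\big)-B'p,$$

where $p$ is the probability that someone keeps it into period $T+1$.

A served agent is a leader, so $y_i=Q_{i-1}$. If $\tau_i\le T$ then $R(\tau_i)\le Q_{k(\tau_i)}$. If $\tau_i=T+1$ then $R(\tau_i)=0=Q_n-\phi$. In both cases,

$$y_i-R(\tau_i)\ge\sum_{k=i}^{k(\tau_i)}d_k+\phi\,\mathbf 1\{\tau_i=T+1\}.$$

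A bidder $k$ with $d_k>0$ is a leader. She is either served, or finds the resource held by a served agent $i$ with $i<k\le k(\tau_i)$. Her increment therefore appears in one of these sums, for every realization of the news. The expected welfare from this resource is thus at least

$$\sum_{k\in A}d_k+(\phi-B')p\ \ge\ \sum_{k\in A}d_k-(B'-\phi)^+ .$$

Take expectations over the coins, apply (4) and (3), and add over the $m$ resources. ∎

### 3.1 Discussion

A served agent faces familiar terms: a price $y_i$, a net cancellation fee $y_i-R(t)$ that weakly rises as the date approaches, and a no-show penalty. As $\delta\to0$, the factor $\alpha$ tends to $1/4$ for $m\ge2$ and to $1/6$ for $m=1$. A small $\delta$ makes payments to idle agents rare but large. With $\delta=1/3$ and $m\ge2$, an idle agent is paid $2(y_i-\kappa_i)^+$ and $\alpha=1/5$.

Truthfulness and no deficit hold in expectation over the agent's idleness. Dominance is weak: an agent is indifferent to those parts of her report that matter only in her role as a sample. The privacy of messages is also used, since a holder who saw later bids could make her cancellation depend on them.

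Building prices backward from a sample also helps with heterogeneous resources. Appendix A obtains $1/12$ of the offline optimum in dominant strategies for fractionally subadditive valuations. That result is for rational agents who arrive in a known order and decide on arrival.

## 4 Limits of Dominant-Strategy Mechanisms

The results in this section allow randomization and arbitrary messages. They hold even if arrival periods are public.

### 4.1 The Cost of Present Bias

The guarantee for sophisticated agents is empty when $\mathrm{OPT}\le mB/e$. This threshold cannot be lowered. The hard types are a shifted version of the exponential model of [14].

**Theorem 2.** *Let $n\ge m$, $\beta\in[0,1)$, $B>0$ and $\gamma<1/e$. There is a profile of sophisticated agents with factor $\beta$ and bias $B$ at which $\mathrm{OPT}>\gamma mB$, while every mechanism of Section 2.1 that satisfies DSE, VP and ND has zero welfare.*

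*Proof.* We use two types, both arriving in period 1 with no news and no holding costs. The *null type* is rational with $V=0$. The *biased type* is sophisticated, with $w=B/(1-\beta)$ and $V=B+X$, where $-X$ is exponential with mean $\mu>B$. Her value of $\mathbb E[V^+]$ is $B-\mu+\mu e^{-B/\mu}$, which tends to $B/e$ as $\mu\downarrow B$. Fix $\mu$ so that it exceeds $\gamma B$. Then $\mathrm{OPT}>\gamma mB$ when all agents are biased.

Consider profiles of these two types. We show by induction on the number of biased agents that none of them uses a resource with positive probability. This is vacuous when there are none. Whenever it holds, welfare is zero, and VP and ND then force every agent's utility to be zero.

For the inductive step, take a biased agent. Fix the others' equilibrium strategies and her own equilibrium behavior through period $T$. Let $G(x)$ be the supremum, over her behavior in period $T+1$, of

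$$x\,\mathbb P[\text{use}]-\mathbb E[\text{payment}].$$

A null type in her place could imitate her through period $T$, and by induction has equilibrium utility zero. So $G(0)\le0$.

The function $G$ is convex and 1-Lipschitz. When $X=x$, the biased agent attains $G(x)$, so her probability of use $q(x)$ is a subgradient of $G$ at $x$. Hence

$$G(0)-\mathbb E[G(X)]=\int_{-\infty}^0q(x)e^{x/\mu}\,dx=\mu\,\mathbb E[q(X)].$$

Her utility is $\mathbb E[G(X)+Bq(X)]=G(0)-(\mu-B)\,\mathbb E[q(X)]$. By VP this is nonnegative, so $\mathbb E[q(X)]=0$. ∎

### 4.2 The Cost of Dominant Strategies

For rational agents, the dynamic pivot mechanism [4] attains $\mathrm{OPT}$ in periodic ex post equilibrium. Dominant strategies cannot come arbitrarily close to it.

**Theorem 3.** *With one resource, three rational agents and $T=2$, no mechanism of Section 2.1 with a DSE guarantees more than $\frac9{10}\mathrm{OPT}$.*

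*Proof.* There are no holding costs. Agents 1 and 2 arrive in period 1 and learn their values in that period. Agent 1 has value $8$ or $0$ with equal probability. Agent 2 has value $2/\eta$ with probability $\eta$, and $0$ otherwise. Agent 3 arrives in period 2 with a sure value $v\in\{2,8\}$. Reserving first for agent 1 shows that $\mathrm{OPT}\ge5$ when $v=2$. Reserving first for agent 2 shows that $\mathrm{OPT}\ge10-8\eta$ when $v=8$.

When $v=2$, let $x$ be the probability that agent 1 holds in period 1 and agent 3 uses the resource, given that agents 1 and 2 both have value $0$. If agent 1 holds in period 1 with probability $h$, this event contributes at most $4h+x+\eta$ to welfare. Its complement contributes at most $(2+2)(1-h)$. So $sw\le4+x+\eta$.

When $v=8$, let $r$ be the probability that agent 2 uses the resource, given that her value is high. Then $sw\le8+2r$.

Now let agents 1 and 2 send their equilibrium messages in period 0 and continue as follows. Agent 1 acts as if her value were $0$ when she holds in period 1, and otherwise plays her equilibrium strategy. Agent 2 acts as if her value were high when she holds in period 1, and otherwise as if it were $0$.

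Against these strategies, agent 3 uses the resource with probability at least $x$ under the strategy of type $v=2$. She uses it with probability at most $1-r$ under that of type $v=8$. Each strategy is optimal for its own type, and adding the two incentive constraints gives $1-r\ge x$. The guaranteed fraction is therefore at most

$$\max_{x}\ \min\Big\{\frac{4+x+\eta}{5},\ \frac{10-2x}{10-8\eta}\Big\},$$

which tends to $9/10$ as $\eta\to0$. ∎

### 4.3 Overbooking

An *overbooking mechanism* may have any number of reservations outstanding, provided that at most $m$ agents use a resource. For a planner this can be very valuable. If all agents in Example 2 arrive in period 1, then $\mathrm{LP}=1/n$, whereas reserving for everyone yields at least $1-1/e$. We show that dominant strategies generically rule out such gains when holding costs are private.

Consider rational agents whose complete histories through period $T+1$ take finitely many values $\lambda$, with probabilities $p_i(\lambda)>0$. Write $v_i(\lambda)$ for the value of use after history $\lambda$.

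**Theorem 4.** *Let an overbooking mechanism satisfy DSE and VP on all such types, with equilibrium utilities that are Borel functions of the values. Fix the arrival periods, news processes and holding costs. Then $sw\le\mathrm{LP}$ for Lebesgue-almost every $(v_i(\lambda))_{i,\lambda}$. At each such profile, the cancellation auction with $\phi=0$ obtains at least $\alpha$ times this mechanism's welfare.*

*Proof.* We first show that an agent's chance of use cannot depend on what the others do from her arrival onward.

Fix agent $i$. Let $\sigma$ be the others' equilibrium strategies, and let $\sigma'$ be any strategies that agree with $\sigma$ before period $a_i$. For $c\ge0$, let $(c,v)$ denote her type with value vector $v$ and with $c$ added to her first holding cost. Let $U(c,v)$ and $U'(c,v)$ be the utilities of her dominant strategy against $\sigma$ and $\sigma'$. Let $s(\lambda)$ and $s'(\lambda)$ be the corresponding probabilities of use given history $\lambda$. The probability $x(c,v)$ that she holds a reservation in period $a_i$ is the same in both cases, and it bounds every $s(\lambda)$ and $s'(\lambda)$.

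The payoff of any fixed strategy is affine in $(c,v)$. So $U$ is convex, with subgradient $\big(-x,(p_i(\lambda)s(\lambda))_\lambda\big)$, and likewise for $U'$. In particular,

$$U(0,v)-U(c,v)=\int_0^c x(c',v)\,dc'=U'(0,v)-U'(c,v).$$

Thus $U-U'$ does not depend on $c$. Since $U\ge0$ by VP and $x$ is nonincreasing in $c$, we also have $x(c,v)\to0$ as $c\to\infty$. For any $v$ and $\hat v$, the subgradient inequalities give

$$|U(c,v)-U(c,\hat v)|\le\max\{x(c,v),x(c,\hat v)\}\,\|v-\hat v\|_\infty\to0,$$

and the same holds for $U'$. It follows that $U(0,\cdot)-U'(0,\cdot)$ is constant. Wherever $U(0,\cdot)$ is differentiable, therefore, $s=s'$ for every such $\sigma'$.

A convex function is differentiable almost everywhere. By Fubini's theorem, at almost every profile this conclusion holds for all agents at once. Fix such a profile, and let $s_i(\lambda)$ be the equilibrium probabilities of use.

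We now build a feasible solution for $\mathrm{LP}$. For $a_i\le t\le T+1$, let $h_i^t$ be the maximum of $s_i(\lambda)$ over the histories $\lambda$ that extend her news through period $t-1$. This is nonincreasing in $t$. Draw $\zeta_i$ uniformly from $[0,1]$, and let her hold in period $t$ if and only if $\zeta_i<h_i^t$. This defines a randomized plan.

Under the mechanism, holding in period $t$ is necessary for use and does not depend on news from period $t$ onward. Its probability, given her earlier news, is therefore at least $h_i^t$. So the plan has no higher expected holding costs than the mechanism. Also $s_i(\lambda)\le h_i^{T+1}$, so the plan has no lower expected value from use. The total value of the plans is thus at least $sw$.

It remains to check capacity in a given period $t$. Let every agent with $a_j\le t$ play her equilibrium strategy through period $t-1$, and then act as if her history were one attaining $h_j^t$. The remaining agents play their equilibrium strategies. For each $i$ with $a_i\le t$, the others' strategies agree with equilibrium before period $a_i$. By the first part of the proof, she uses a resource with probability $\mathbb E[h_i^t]$. At most $m$ agents can use a resource, so $\sum_{i:a_i\le t}\mathbb E[h_i^t]\le m$.

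Hence $sw\le\mathrm{LP}$. The last claim follows from Theorem 1 with $B=B'=0$. ∎

## 5 Conclusion

Reservations for identical resources can be re-allocated in dominant strategies, without a prior, among independent agents who report in advance. The loss is a constant factor, together with an additive term for present bias whose coefficient is optimal for sophisticated agents.

Several questions remain. For one resource and rational agents, we know only that the best achievable fraction of $\mathrm{OPT}$ lies between $1/6$ and $9/10$. With arbitrary naivete and a known bound on the bias, the best coefficient of the bias lies between $1/e$ and $1+1/e$. We also do not know whether a constant factor is possible for heterogeneous resources that agents hold over many periods.

## Appendix A: Heterogeneous Resources

Here resources are distinct, and rational agents arrive in the known order $1,\dots,n$ with no holding costs. On arrival, agent $i$ learns a valuation $v_i$ over bundles and takes a bundle for good. Each $v_i$ is *fractionally subadditive*, that is, a maximum of nonnegative additive functions. Valuations are independent and have finitely supported distributions. Each agent privately knows her own distribution in period 0. When the designer knows the distributions, posted prices obtain half of the expected offline optimum [6], and we adapt that accounting of revenue and utility.

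**Theorem 5.** *In this setting, there is a mechanism that uses no prior, satisfies DSE, VP and ND, and obtains at least $1/12$ of the expected offline optimum. No bound on its running time is claimed.*

*Proof.* Agents report their distributions. With probability $1/2$, all resources are assigned in period 0 by the VCG mechanism for the valuations $\mathbb E[v_i(\cdot)]$.

Otherwise, each agent independently joins the sample with probability $1/2$. Start from the price vector $p^n=0$, and proceed for $i=n,\dots,1$. For each realization of $v_i$, choose a bundle $D$ that is demanded at prices $p^i$, and a nonnegative additive $f\le v_i$ with $f(D)=v_i(D)$. Since $D$ is demanded, $f_j\ge p^i_j$ for $j\in D$. Set

$$u_{ij}=\mathbb E\big[(f_j-p^i_j)\mathbf 1\{j\in D\}\big],\qquad p^{i-1}_j=p^i_j+u_{ij}\mathbf 1\{i\text{ is sampled}\}.$$

Sampled agents get nothing. Each other agent $i$ may buy any remaining bundle at prices $p^i$. In this branch an agent's report has no effect on her own options, so DSE, VP and ND follow from the same properties of VCG.

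Let $W=\mathbb E\sum_{i,j}u_{ij}$. For fixed coins, the expected offline optimum is at most $\sum_jp_j^0+\sum_{i,j}u_{ij}$. Since $u_{ij}$ depends only on the coins of later agents, this bound has expectation $3W/2$.

Giving each resource $j$ to an agent with the largest $u_{ij}$ yields expected value at least $\sum_j\max_iu_{ij}$. So the VCG branch has welfare at least $K=\mathbb E\sum_j\max_iu_{ij}$.

In the other branch, an unsampled agent can buy what remains of $D$. Her expected utility is therefore at least the sum of $u_{ij}$ over the resources still available. Let $\epsilon_i=-1$ if $i$ is sampled, and $\epsilon_i=1$ otherwise. If resource $j$ is sold to agent $s$ (take $s=n$ if it is unsold), it contributes to this lower bound on utility plus revenue the amount

$$\sum_{i\le s,\ \epsilon_i=1}u_{ij}+\sum_{i>s,\ \epsilon_i=-1}u_{ij}\ =\ \sum_{i:\,\epsilon_i=1}u_{ij}-\sum_{i>s}\epsilon_iu_{ij}.\tag{5}$$

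We bound the last sum uniformly in $s$. Fix $j$, drop it from the notation, and number the agents in reverse, so that $u_k$ is determined by $\epsilon_1,\dots,\epsilon_{k-1}$. Put

$$Y_k=\sum_{l\le k}\epsilon_lu_l,\qquad Z_k=\max_{0\le l\le k}Y_l-Y_k,\qquad M_k=\max_{l\le k}u_l .$$

Then $Z_k=(Z_{k-1}-\epsilon_ku_k)^+$. With the convention $0/0=0$,

$$\mathbb E\big[Z_k^2/M_k\ \big|\ \epsilon_1,\dots,\epsilon_{k-1}\big]\le(Z_{k-1}^2+u_k^2)/M_k\le Z_{k-1}^2/M_{k-1}+u_k .$$

Since $\mathbb E[Y_n]=0$ and $Z_n\le Z_n^2/(4M_n)+M_n$,

$$\mathbb E\max_{0\le k\le n}Y_k=\mathbb E[Z_n]\le\tfrac14\,\mathbb E\sum_ku_k+\mathbb E[M_n].$$

Summing (5) over resources, the posted-price branch has welfare at least $W/2-W/4-K$. The two branches average to at least $W/8$, which is at least $1/12$ of the expected offline optimum. ∎
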